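# The Exact Sample Complexity of Pseudo-Likelihood for Ising Models in Total Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent samples the Maximum Pseudo-Likelihood Estimator (MPLE) needs to estimate an Ising model on $n$ spins, of width at most $M$, in Total Variation (TV) distance. Information-theoretically, order $n^2$ samples suffice. Daskalakis, Kandiros and Yao proved that $\tilde O(n^4)$ samples suffice for the MPLE over matrices of width at most $M$, and that $\tilde O(n^3)$ suffice under a regularity condition.

We show that the exponent $4$ is tight for every $M>1$: at constant accuracy, their estimator has sample complexity $\Theta(n^4/\log^2 n)$. Enlarging the optimizing set helps, but cannot make the MPLE optimal. Every optimizing set that contains the class requires $\Omega(n^{5/2}/\log n)$ samples, and the unconstrained MPLE attains this bound. At this threshold its worst-case error falls from $1-o(1)$ to the minimax rate. The hard instances are block Curie–Weiss models with a phase that never appears in the data and that the bias of the estimator amplifies.

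## 1 Introduction

Ising models are the basic undirected graphical models for binary data. Let $\mathcal S_0^n$ be the space of symmetric $n\times n$ matrices with zero diagonal. An *interaction matrix* $J^*\in\mathcal S_0^n$ defines the distribution
$$P_{J^*}(x)\propto\exp\left(\tfrac12x^\top J^*x\right),\qquad x\in\{-1,1\}^n .$$
The class most often studied in learning theory is that of *bounded width*,
$$\mathcal W_M=\Big\{J\in\mathcal S_0^n:\ \|J\|_\infty:=\max_i\sum_j|J_{ij}|\le M\Big\}.$$

To predict probabilities of events from $l$ independent samples, one needs an estimate that is close to $P_{J^*}$ in TV. The minimax sample complexity of estimating an Ising model to accuracy $\epsilon$ in TV is $\Theta(n^2/\epsilon^2)$ [9]. The standard computationally efficient estimator is Besag's MPLE [3].

Daskalakis, Kandiros and Yao [8] showed that the MPLE over $\mathcal W_M$ succeeds with $\tilde O(n^4/\epsilon^2)$ samples. Their proof uses the worst-case inequality $\mathrm{TV}(P_J,P_{J^*})\le n\|J-J^*\|_F$. They save a factor $n$ under a regularity condition, which they verify even for the low-temperature Curie–Weiss model. One might therefore suspect that the remaining gap comes from the analysis.

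> *Does the MPLE attain the optimal sample complexity on bounded-width models? If it does not, how many samples does it need?*

We determine the answer up to constant factors, for two versions of the estimator.

*(i) The width-constrained MPLE.* The estimator of [8] needs $\Theta(n^4/\log^2n)$ samples. The loss is caused by the constraint, which turns centered noise into a systematic error.

*(ii) The unconstrained MPLE.* Removing the constraint lowers the sample complexity to $\Theta(n^{5/2}/\log n)$, and no optimizing set does better. The remaining loss is caused by the second-order bias of the pseudo-likelihood.

| Estimator | Prior work [8] | Our upper bound | Our lower bound |
|---|---|---|---|
| MPLE over $\mathcal W_M$ | $\tilde O(n^4/\epsilon^2)$ | $n^4/\log^2n+n^3/\epsilon^2$ | $n^4/\log^2n$ |
| Unconstrained MPLE | – | $n^{5/2}/\log n+n^2/\epsilon^2$ | $n^{5/2}/\log n$ |
| MPLE over any $\mathcal R\supseteq\mathcal W_M$ | – | – | $n^{5/2}/\log n$ |

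*Table 1. Sample complexity on $\mathcal W_M$ for fixed $M>1$, up to constant factors.*

## 2 Results

Let $X^{(1)},\dots,X^{(l)}\sim P_{J^*}$ be independent, and let $\hat{\mathbb E}$ denote the average over these samples. The MPLE over a set $\mathcal R\subseteq\mathcal S_0^n$ is a minimizer over $\mathcal R$ of the convex function
$$\phi(J)=\hat{\mathbb E}\sum_{i=1}^n\big(\log\cosh (JX)_i-X_i(JX)_i\big).$$
We write $\hat J_M$ for the MPLE over $\mathcal W_M$, and $\hat J$ for the MPLE over $\mathcal S_0^n$.

The *sample complexity* of an estimator is the least $l_0$ such that, for all $l\ge l_0$ and $J^*\in\mathcal W_M$, its TV error is at most $\epsilon$ with probability at least $2/3$. In the lower bounds, $n$ runs over multiples of $12$.

### 2.1 The Width-Constrained MPLE

**Theorem 1** (informal, see Theorems 9 and 14). *Fix $M>1$. If $l\ge Cn^4/\log^2n$, then $\hat J_M$ has TV error $O(n^{3/2}/\sqrt l)$ for every $J^*\in\mathcal W_M$. There is a $J^*\in\mathcal W_M$ on which its error is $1-o(1)$ whenever $n^{7/2}\le l\le cn^4/\log^2n$.*

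Thus the dependence on $n$ in [8, Corollary 8] can be improved only by logarithmic factors. In particular, the regularity hypothesis cannot be dropped from the $\tilde O(n^3/\epsilon^2)$ bound of [8, Corollary 10]. Our two bounds match for $\epsilon\ge\log n/\sqrt n$. We do not know whether the term $n^3/\epsilon^2$ is necessary for smaller $\epsilon$.

### 2.2 Arbitrary Optimizing Sets

The hard instance of Theorem 1 lies on the boundary of $\mathcal W_M$, which suggests optimizing over a larger set. Our main result says how much this gains.

**Theorem 2** (informal, see Theorems 9 and 18). *Fix $M>1$. If $l\ge Cn^{5/2}/\log n$, then $\hat J$ has TV error $O(n/\sqrt l)$ for every $J^*\in\mathcal W_M$. There is a $J^*\in\mathcal W_M$ on which the MPLE over every set $\mathcal R\supseteq\mathcal W_M$ has error $1-o(1)$ whenever $n^2\log^3n\le l\le cn^{5/2}/\log n$.*

Neither lower bound extends to $M<1$. There Dobrushin's condition holds, and $\tilde O(n^2/\epsilon^2)$ samples suffice for $\hat J_M$ [7, 8]. For the regular models of [8], we also show that $\hat J$ needs only $O(n^2/\epsilon^2)$ samples (Theorem 9(c)).

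## 3 Related Work

**Guarantees in TV.** Klivans and Meka [13] learn bounded-width models with $\tilde O(n^8/\epsilon^4)$ samples. Dagan et al. [7] bound the Frobenius error of the MPLE. The work [8], which is the closest to ours, strengthens this to a bound on $\mathbb E|(\hat J_M-J^*)X|^2$, and we adopt an equivalent norm. Guarantees under approximate tensorization of entropy appear in [1, 15].

**Limitations of pseudo-likelihood and related methods.** Bento and Montanari [2] show that $\ell_1$-regularized logistic regression can fail to recover the graph at low temperature. Koehler, Heckett and Risteski [15] show that sparse cuts make score matching asymptotically inefficient. The principle that local objectives control the weights of separated modes poorly is present in their work. Kloucek et al. [14] observe numerically that the bias of pseudo-likelihood moves fitted models toward criticality. Risteski and Vuong [18] study computational barriers to learning to sample. We know of no earlier lower bound separating the TV sample complexity of the MPLE from the minimax one at bounded width. Our lower bounds are unconditional and concern only the MPLE.

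**Classical asymptotics.** Replacing a boundary constraint by a cone goes back to Chernoff [5]. Stochastic expansions in growing dimension were developed by Portnoy [17], among others. The leading bias of logistic regression is a weighted regression of leverage terms on the covariates [6], and Lemma 16 is an analogue of that formula. Conditional limit theorems for mean-field models appear in [10, 11, 12], and block models with vanishing couplings appear in [16].

## 4 Technical Contributions

Both lower bounds use a model with a *hidden phase*, an event of probability $n^{-O(1)}$ that is absent from the samples. If the estimation error raises the log-weight of this phase by a large multiple of $\log n$, the fitted model is nearly singular to the true one. A coherent error of order $\log n/n^2$ per entry is enough. Centered noise largely cancels over the $n^2$ entries, so the task is to produce a bias of the right sign in a direction that the data constrain only weakly.

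### 4.1 Bias from the Constraint

We take a model in which some rows of $J^*$ are nonnegative, have sum $M$, and contain many zeros. The samples are magnetized, so they determine row sums very accurately. In these rows the width constraint therefore acts as a nonnegativity constraint. It removes the negative part of the noise on the zero entries and leaves a bias of order $l^{-1/2}$ per entry. Comparing this with $\log n/n^2$ gives the threshold $n^4/\log^2n$.

### 4.2 Bias from Curvature

Without constraints, the noise in a fitted local field has variance of order $n/l$. Since $\tanh$ is curved, this noise shifts the predicted magnetization, and the MPLE compensates by adjusting the mean field by order $n/l$.

We build two weakly coupled subsystems, so that the adjustment needed in the first depends on the phase of the second. The only linear statistic that carries this information has size $\sqrt n$, whereas magnetizations have size $n$. The MPLE must therefore use it with coefficients of order $\sqrt n/l$. In the hidden phase the same statistic has size $n$. Comparing $\sqrt n/l$ with $\log n/n^2$ gives the threshold $n^{5/2}/\log n$.

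## 5 Preliminaries

Throughout, $J^*\in\mathcal W_M$, $l\ge n^2$, and $n$ is large. The symbol $\mathbb E$ denotes expectation over a fresh $X\sim P_{J^*}$ with the samples held fixed. The symbols $\mathbb E_{\mathcal D}$, $O_P$ and $o_P$ refer to the randomness of the samples. Constants $c,C>0$ may depend on $M$ and on a fixed failure probability $\eta$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\mathrm{sym}$ for the orthogonal projection of square matrices onto $\mathcal S_0^n$.

Define
$$h=J^*X,\qquad \xi_i=X_i-\tanh h_i,\qquad w_i=\operatorname{sech}^2h_i,\qquad \psi=\mathrm{sym}(\xi X^\top),\qquad\Sigma=\mathbb E XX^\top .$$
Let $H_X(A,D)=\sum_iw_i(AX)_i(DX)_i$, and set $H=\mathbb EH_X$ and $\hat H=\hat{\mathbb E}H_X$. We identify these forms with self-adjoint operators on $\mathcal S_0^n$. Then $\nabla\phi(J^*)=-\hat{\mathbb E}\psi$ and $\nabla^2\phi(J^*)=\hat H$. Put $\|A\|_H^2=H(A,A)$, and let $\|\cdot\|_*$ be the dual norm.

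Part (a) of the next lemma is known [7], and part (b) is a variant of an estimate of Chatterjee [4]. We include short proofs.

**Lemma 3.** *(a) $\Sigma\succeq cI$. Hence $\|A\|_H^2\asymp\mathbb E|AX|^2\ge c\|A\|_F^2$ for all $A\in\mathcal S_0^n$.*

*(b) $\mathbb E\psi=0$, and $\mathbb E\langle\psi,A\rangle^2\le C\|A\|_H^2$ for all $A\in\mathcal S_0^n$.*

*Proof.* Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Then
$$\mathbb E[\xi_if(X)]=\mathbb E[w_i\,\partial_if(X)],\qquad |\partial_i\xi_j|\le|J^*_{ij}|\quad(i\ne j).\tag{1}$$
Thus $\mathbb E\xi_iX_j=\mathbf 1\{i=j\}\mathbb Ew_i$, which gives $\mathbb E\psi=0$. Also $|\mathbb E\xi_i\xi_j|\le|J^*_{ij}|$ for $i\neq j$. For any vector $v$,
$$\operatorname{sech}^2(M)|v|^2\le\mathbb E[(v\cdot\xi)(v\cdot X)]\le\sqrt{1+M}\,|v|\,(v^\top\Sigma v)^{1/2}.$$
This proves (a).

For (b), let $y=AX$, so that $\langle\psi,A\rangle=\sum_iy_i\xi_i$. Fix $i\ne j$. Write $y_i=y_i'+A_{ij}X_j$ and $y_j=y_j'+A_{ij}X_i$, where $y_i',y_j'$ depend on neither $X_i$ nor $X_j$. Expand $y_iy_j$. Apply (1) at $i$ to the terms $y_i'y_j'$ and $A_{ij}X_jy_j'$, and at $j$ to the term $A_{ij}X_iy_i'$. We obtain
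$$|\mathbb E\,y_iy_j\xi_i\xi_j|\le|J^*_{ij}|\,\mathbb E(|y_i'|+|A_{ij}|)(|y_j'|+|A_{ij}|)+4A_{ij}^2\le|J^*_{ij}|\,\mathbb E(y_i^2+y_j^2)+CA_{ij}^2 .$$
Sum over $i\ne j$, add the terms $\mathbb Ey_i^2\xi_i^2\le\mathbb Ey_i^2$, and use (a). ∎

**Lemma 4.** *Fix $f:\{-1,1\}^n\to[-1,1]$. With probability at least $1-n^{-2}$,*
$$\big|v^\top(\hat{\mathbb E}-\mathbb E)[f(X)XX^\top]v\big|\le C\sqrt{n\log n/l}\;v^\top\Sigma v\qquad\text{for all }v .$$
*Consequently, with probability $1-o(1)$ and uniformly in $A$, we have $\hat{\mathbb E}|AX|^2=(1+o(1))\mathbb E|AX|^2$ and $\hat H(A,A)=(1+o(1))H(A,A)$.*

*Proof.* The matrix Bernstein inequality [19] states that a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $b$ and with total variance at most $VI$, has norm above $t$ with probability at most $2n\exp(-t^2/(2V+2bt/3))$. Apply it to centered copies of $f(X)\Sigma^{-1/2}XX^\top\Sigma^{-1/2}$. By Lemma 3(a), we may take $b=Cn$ and $V=Cnl$. For the last claim, use $f=1$ and $f=w_1,\dots,w_n$. ∎

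For $A\in\mathcal S_0^n$ let $\Delta_A=\frac12X^\top AX$. The density of $P_{J^*+A}$ with respect to $P_{J^*}$ is $e^{\Delta_A}/\mathbb Ee^{\Delta_A}$.

**Lemma 5.** *(a) $\mathbb E\Delta_A^2\le Cn\|A\|_H^2$ and $|\Delta_A|\le Cn\|A\|_H$.*

*(b) $\mathrm{TV}(P_{J^*+A},P_{J^*})\le\mathbb E|e^{\Delta_A}-1|$.*

*(c) If $\Omega$ is an event with $T:=\mathbb E[\Delta_A\mid\Omega]>0$, then*
$$\mathrm{TV}(P_{J^*+A},P_{J^*})\ge1-\frac{4\,\mathbb E\Delta_A^2}{T^2}-\frac{e^{-T/2}}{P_{J^*}(\Omega)} .$$

*Proof.* Part (a) follows from $|X^\top AX|\le\sqrt n\,|AX|\le n\|A\|_F$. For (b), put $Z=\mathbb Ee^{\Delta_A}$ and note that $\mathbb E|e^{\Delta_A}/Z-1|\le|1-Z|+\mathbb E|e^{\Delta_A}-1|\le 2\,\mathbb E|e^{\Delta_A}-1|$.

For (c), Jensen's inequality gives $Z\ge P_{J^*}(\Omega)e^T$. So the event $\{\Delta_A\le T/2\}$ has probability at most $e^{-T/2}/P_{J^*}(\Omega)$ under $P_{J^*+A}$. Under $P_{J^*}$ it has probability at least $1-4\mathbb E\Delta_A^2/T^2$. ∎

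## 6 Upper Bounds for Models of Bounded Width

We first study the linear approximation $L=H^{-1}\hat{\mathbb E}\psi$ to the estimation error.

**Lemma 6.** *(a) The $H$-orthogonal projection $L'$ of $L$ onto a fixed subspace of dimension $d$ satisfies $\mathbb E_{\mathcal D}\|L'\|_H^2\le Cd/l$.*

*(b) $\max_{i,j}|L_{ij}|=O_P(\log n/\sqrt l)$, and $\mathbb E_{\mathcal D}|(LX^{(t)})_i|^p\le C(n/l)^{p/2}$ for all $i,t$ and $1\le p\le8$.*

*(c) $\mathbb E_{\mathcal D}\mathbb E\Delta_L^2\le Cn^2/l$ and $\mathbb E_{\mathcal D}\mathbb E(e^{\Delta_L}-1)^2\le Cn^2/l$.*

*Proof.* Since $H(L,D)=\langle\hat{\mathbb E}\psi,D\rangle$, part (a) follows by summing Lemma 3(b) over an $H$-orthonormal basis.

Let $\|S\|_F\le1$. By Lemma 3, the variable $\langle H^{-1}\psi,S\rangle$ is centered, has variance at most $C$, and is bounded by $Cn\le C\sqrt l$. Therefore
$$\mathbb E_{\mathcal D}\exp\big(\lambda\sqrt l\,\langle L,S\rangle\big)\le e^{C\lambda^2}\qquad(|\lambda|\le1).\tag{2}$$
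A union bound gives the first claim of (b). For the second, condition on $X^{(t)}=x$. Sample $t$ contributes at most $Cn^{3/2}/l\le C\sqrt{n/l}$ to $(Lx)_i$. The contribution of the other samples obeys (2) with $S=\mathrm{sym}(e_ix^\top)/\sqrt n$.

For (c), fix $x$ and take $S=\mathrm{sym}(xx^\top)/n$. The variance bound gives the first claim. Taking $\lambda=n/\sqrt l$ in (2) gives $\mathbb E_{\mathcal D}e^{2\Delta_L}\le1+Cn^2/l$, while $\mathbb E_{\mathcal D}e^{\Delta_L}\ge1$ by Jensen's inequality. ∎

The next bound is [8, Theorem 6] with the logarithms removed at constant confidence.

**Lemma 7.** *With probability at least $1-\eta$, $\|\hat J_M-J^*\|_H\le Cn/\sqrt l$.*

*Proof.* Let $A=\hat J_M-J^*$. All local fields of matrices in $\mathcal W_M$ are bounded by $M$. So Taylor's theorem and Lemma 4 give $0\ge\phi(\hat J_M)-\phi(J^*)\ge-H(L,A)+c\|A\|_H^2$. Hence $\|A\|_H\le C\|L\|_H$, and Lemma 6(a) applies. ∎

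**Lemma 8.** *If $l\ge Cn^2$, then with probability at least $1-\eta$ the minimizer $\hat J$ exists, is unique, and satisfies*
$$\hat J=J^*+L+R,\qquad\|R\|_H\le Cn^{3/2}/l .$$
*If $l\ge n^2\log^3n$, then moreover $\|\hat J-J^*\|_\infty=o_P(1)$.*

*Proof.* We bound the gradient at $J^*+L$. By Taylor's theorem, Cauchy–Schwarz and Lemma 4,
$$\|\nabla\phi(J^*+L)\|_*\le\|(\hat H-H)L\|_*+C\Big(\hat{\mathbb E}\sum_i(LX)_i^4\Big)^{1/2}.$$
The second term has second moment at most $Cn^3/l^2$ by Lemma 6(b).

For the first term, put $a_t=H^{-1/2}\psi(X^{(t)})$ and $T_t=H^{-1/2}H_{X^{(t)}}H^{-1/2}$. Then $a_t$ is centered with $|a_t|\le Cn$, and $T_t$ has mean $I$ with $0\preceq T_t\preceq CnI$. We must bound the norm of
$$l^{-2}\sum_{t,t'}(T_t-I)a_{t'} .$$

Among the summands with $t\ne t'$, those belonging to different unordered pairs are orthogonal in $L^2$. Each has second moment at most $Cn^3$, because $\mathbb E_{\mathcal D}(T_t-I)^2\preceq CnI$. Together they contribute $O(n^{3/2}/l)$ in $L^2$.

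The summands with $t=t'$ contribute a mean $l^{-1}\mathbb E_{\mathcal D}T_1a_1$, and a fluctuation of size $O(n^2l^{-3/2})\le O(n^{3/2}/l)$ in $L^2$. For a unit vector $v$,
$$|\mathbb E_{\mathcal D}\langle v,T_1a_1\rangle|\le\big(\mathbb E_{\mathcal D}\langle v,T_1v\rangle\big)^{1/2}\big(\mathbb E_{\mathcal D}\langle a_1,T_1a_1\rangle\big)^{1/2}\le Cn^{3/2}.$$
Thus $\|\nabla\phi(J^*+L)\|_*\le C_1n^{3/2}/l$ with probability at least $1-\eta/2$.

By Lemma 6(b) with $p=8$, all $|(LX^{(t)})_i|$ are at most $1$ with probability $1-O(1/n)$. For $\|R\|_F\le n^{-1/2}$, the local fields of $J^*+L+R$ on the samples are then bounded by $M+2$. So $\phi$ is strongly convex in this region, and
$$\phi(J^*+L+R)-\phi(J^*+L)\ge-C_1\frac{n^{3/2}}l\|R\|_H+c\|R\|_H^2 .$$
The right side is positive on the sphere $\|R\|_H=2C_1n^{3/2}/(cl)$, which lies in the region once $l\ge Cn^2$. By convexity, $\phi$ has a unique global minimizer, and it lies inside this sphere.

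Finally, $\|L+R\|_\infty\le n\max_{i,j}|L_{ij}|+\sqrt n\|R\|_F=O_P(n\log n/\sqrt l+n^2/l)$. ∎

Following [8, Definition 9], call $J^*$ *$(\gamma,C_0)$-regular* if $\mathbb E|AX|^2\le\gamma$ implies $\mathbb E_{J^*+A}|AX|^2\le C_0\,\mathbb E|AX|^2$.

**Theorem 9.** *For all $M>0$ and $\eta\in(0,1)$ there is a constant $C$ such that, for large $n$ and every $J^*\in\mathcal W_M$, each of the following holds with probability at least $1-\eta$.*

*(a) If $l\ge Cn^4/\log^2n$, then $\mathrm{TV}(P_{\hat J_M},P_{J^*})\le Cn^{3/2}/\sqrt l$.*

*(b) If $l\ge Cn^{5/2}/\log n$, then $\mathrm{TV}(P_{\hat J},P_{J^*})\le Cn/\sqrt l$.*

*(c) If $J^*$ is $(\gamma/n,C_0)$-regular, the conclusion of (b) holds for $l\ge Cn^2$, with $C$ depending also on $\gamma$ and $C_0$.*

*Proof.* (a) Let $A=\hat J_M-J^*$. By Lemmas 5(a) and 7, we have $|\Delta_A|\le\frac14\log n$ and $\alpha:=(\mathbb E\Delta_A^2)^{1/2}\le Cn^{3/2}/\sqrt l$. In particular $\alpha\le n^{-1/4}$. Since $|e^x-1|\le|x|+x^2e^{|x|}$, Lemma 5(b) bounds the error by $\alpha+n^{1/4}\alpha^2\le2\alpha$.

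(b) Let $\alpha_L$ and $\alpha_R$ be the $L^2(P_{J^*})$ norms of $e^{\Delta_L}-1$ and $e^{\Delta_R}-1$. By Lemma 5(b), the error is at most $\alpha_L+\alpha_R+\alpha_L\alpha_R$. Lemma 6(c) and Markov's inequality give $\alpha_L\le Cn/\sqrt l$. Lemmas 5(a) and 8 give $|\Delta_R|\le\frac18\log n$, and hence $\alpha_R\le Cn^{1/8}\cdot n^2/l\le Cn/\sqrt l$.

(c) Only the bound on $\alpha_R$ changes. For $t\in[0,2]$ we have $\mathbb E|tRX|^2\le\gamma/n$. Regularity then gives
$$\Big|\frac{d}{dt}\log\mathbb Ee^{t\Delta_R}\Big|=|\mathbb E_{J^*+tR}\Delta_R|\le C\sqrt n\,\|R\|_H\le Cn^2/l .$$
Therefore $\alpha_R^2=\mathbb Ee^{2\Delta_R}-2\mathbb Ee^{\Delta_R}+1\le Cn^2/l$. ∎

By the last claim of Lemma 8, part (b) also holds for the MPLE over $\mathcal W_{M'}$, for any fixed $M'>M$.

## 7 Block Models with Hidden Phases

### 7.1 Phases and Fluctuations

Fix $k$, and split the $n=kN$ sites into blocks $V_1,\dots,V_k$ of size $N$. For a symmetric $k\times k$ matrix $Z$, let $[Z]\in\mathcal S_0^n$ have off-diagonal entries $Z_{ab}$ on $V_a\times V_b$. We consider
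$$J^*=[B_N]/N,\qquad B_N=B+K_N/\sqrt N,\qquad K_N\to K .$$
Let $m_a=N^{-1}\sum_{i\in V_a}X_i$ be the block magnetizations, and define on $[-1,1]^k$
$$F(m)=\tfrac12m^\top Bm-\sum_aI(m_a),\qquad I(x)=\int_0^x\operatorname{artanh}(t)\,dt .$$
The global maximizers of $F$ are called *phases*. A phase $p$ is interior and satisfies $p=\tanh(Bp)$. We assume that there are finitely many phases and that each is *nondegenerate*, meaning
$$\Gamma_p^{-1}:=\operatorname{diag}\big((1-p_a^2)^{-1}\big)-B\succ0 .$$
Let $\pi$ be the phase nearest to $m$, with ties broken by a fixed rule. Put $g=\sqrt N(m-\pi)$ and $s_a=1-\pi_a^2$.

The next lemma is the usual Laplace approximation, as in [10, 11, 12], with the perturbation $K_N$ included.

**Lemma 10.** *The probabilities of the phases satisfy*
$$P_{J^*}(\pi=p)\propto(c_p+o(1))\,e^{\sqrt N\,p^\top K_Np/2},\qquad c_p=\Big(\frac{\det\Gamma_p}{\prod_a(1-p_a^2)}\Big)^{1/2}e^{(Kp)^\top\Gamma_pKp/2}.$$
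*Given $\pi=p$, the vector $g$ has uniformly sub-Gaussian tails and converges in law to $\mathcal N(\Gamma_pKp,\Gamma_p)$.*

*Proof.* The weight of $m$ is $e^{Nm^\top B_Nm/2}\prod_a2^{-N}\binom N{N(1+m_a)/2}$. Put $m=p+g/\sqrt N$, and divide the weight by $N^{-k/2}e^{N\max F+\sqrt Np^\top K_Np/2}$. By Stirling's formula, the quotient converges locally uniformly in $g$ to a constant depending only on $k$, times
$$\prod_a(1-p_a^2)^{-1/2}\exp\big(-\tfrac12g^\top\Gamma_p^{-1}g+g^\top Kp\big).$$
On $\{\pi=p\}$, compactness and nondegeneracy give $F(m)\le F(p)-c|m-p|^2$. So the quotient is at most $Ce^{-c'|g|^2}$. Near the boundary of the cube, this follows by bounding each binomial factor by $e^{-NI(m_a)}$ and absorbing $N^{k/2}$ using $|g|^2\ge cN$. Dominated convergence of the Riemann sums finishes the proof. ∎

In both of our models, every phase is either *visible*, with probability tending to a positive limit, or *hidden*, with probability $O(N^{-10})$. We assume this from now on.

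Write $\mathbb E_\infty$ for expectation under the limit law of $(\pi,g)$, and set $\omega_{ab}=\mathbb E_\infty[s_as_b]>0$. Call $X$ *typical* if $\pi$ is visible and $|g|\le\log N$. This event has probability $1-O(N^{-10})$. For $i\in V_a$, we always have $h_i=(B_Nm)_a+O(1/N)$. On typical configurations, it follows that $\tanh h_i=\pi_a+o(1)$ and $w_i=s_a+o(1)$.

### 7.2 The Noise in the Gradient

Let $\mathcal C\subseteq\mathcal S_0^n$ consist of the matrices whose rows sum to zero on every block. Let $\Pi$ be the Frobenius projection onto $\mathcal C$, and let $\Pi^\perp$ be the complementary projection. The space $\mathcal C^\perp$ is spanned by the matrices $\mathrm{sym}(v\mathbf 1_{V_b}^\top)$, so it has dimension $O(N)$. Define $W=\sqrt l\,\Pi\hat{\mathbb E}\psi$, and let $\zeta$ denote a standard Gaussian.

**Lemma 11.** *(a) On $V_a\times V_b$, we have $(\Pi L)_{ij}=W_{ij}/(\omega^N_{ab}\sqrt l)$ for constants $\omega^N_{ab}\to\omega_{ab}$. Moreover, $\|\Pi^\perp L\|_H=O_P(\sqrt{N/l})$.*

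*(b) With probability $1-o(1)$, $\max_{i,j}|W_{ij}|\le\log N$.*

*(c) Let $f$ be continuous with polynomial growth. Uniformly over $i\in V_a$, the average $N^{-1}\sum_{j\in V_b\setminus\{i\}}f(W_{ij})$ converges in $L^2$ to the mean of $f(\sqrt{\omega_{ab}}\,\zeta)$.*

*Proof.* (a) For distinct $i,j,j'$, the value $\mathbb E[w_iX_jX_{j'}]$ depends only on their blocks. So for $A\in\mathcal C$ and $j\neq i$,
$$\mathbb E[w_i(AX)_iX_j]=A_{ij}\,\mathbb E[w_i(1-X_jX_{j'})],$$
where $j'\notin\{i,j\}$ lies in the block of $j$. For $i\in V_a$ and $j\in V_b$, the last expectation tends to $\omega_{ab}$. After symmetrizing, we see that $H$ acts on $\mathcal C$ by multiplying block $(a,b)$ by a constant $\omega_{ab}^N\to\omega_{ab}$.

In particular, $H$ preserves $\mathcal C$ and commutes with $\Pi$. This gives the formula for $\Pi L$. It also shows that $\Pi^\perp$ is an $H$-orthogonal projection, so Lemma 6(a) applies.

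(b), (c) Put $\tilde X_i=X_i-m_a$ for $i\in V_a$. Given $m$, the quantity $\tanh h_i$ is an affine function of $X_i$ with slope $O(1/N)$, and this function is the same throughout $V_a$. Hence, modulo $\mathcal C^\perp$, the matrix $\psi$ equals $\mathrm{sym}(\tilde X\tilde X^\top)$ with each block multiplied by a constant $1+O(1/N)$.

Row $i$ of the latter matrix has sum $r_i=O(1)$ on its own block, and sum zero on the others. The projection $\Pi$ changes only the diagonal blocks, where it subtracts
$$\frac{r_i+r_j}{N-2}-\frac{\sum_{j'\in V_a}r_{j'}}{(N-1)(N-2)}=O(1/N).$$
Thus $(\Pi\psi)_{ij}=\tilde X_i\tilde X_j+O(1/N)$. These entries are bounded and centered, so Hoeffding's inequality gives (b).

Given $m$, any three spins are within $O(1/N)$ in TV of being independent. Therefore $(\Pi\psi)_{ij}$ has variance $\omega_{ab}+o(1)$, and has covariance $o(1)$ with $(\Pi\psi)_{ij'}$ for $j'\ne j$. By the central limit theorem for bounded triangular arrays, $(W_{ij},W_{ij'})$ converges to a pair of independent Gaussians, and all its moments stay bounded. Computing the mean and variance of the average gives (c). Uniformity follows from symmetry. ∎

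## 8 Lower Bound for the Width-Constrained MPLE

### 8.1 The Model

Fix $M>1$, and take $k=4$ and $B=MI$. Let $\mu>0$ solve $\mu=\tanh(M\mu)$. Put $s=1-\mu^2$ and $\chi=(1/s-M)^{-1}$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $Ms<1$, so $\chi>s$. The phases are $\mu\sigma$ for $\sigma\in\{\pm1\}^4$, each with $\Gamma=\chi I$.

With $\delta=N^{-2/3}$ and $\theta=5\log N/(\mu^2N)$, define
$$B_N=\begin{pmatrix}\frac{N}{N-1}(M-3\delta)&0&2\delta&\delta\\0&M-6\delta&\delta&\theta\\2\delta&\delta&M-6\delta&-\delta\\\delta&\theta&-\delta&M-6\delta\end{pmatrix}.$$
Here $K=0$. The rows of $J^*$ indexed by $V_1$ are nonnegative, vanish on $V_2$, and sum to $M$. All other rows have $\ell_1$ norm at most $M-2\delta$.

Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on blocks. Set
$$\Sigma^\circ=s(I-Q)+\chi Q+\mu^2\mathbf 1\mathbf 1^\top,\qquad H^\circ(A)=s\operatorname{tr}(A\Sigma^\circ A).$$

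**Lemma 12.** *The visible phases are $\pm\mu(1,1,1,1)$, and all others are hidden. The event $\Omega=\{\pi=\mu(1,1,1,-1)\}$ has probability at least $N^{-11}$. Uniformly in $A$, we have $\|A\|_H^2=(1+o(1))H^\circ(A)$. In particular, $|A\mathbf 1|\le C\|A\|_H$.*

*Proof.* By Lemma 10, the phase $\mu\sigma$ has weight proportional to
$$(1+o(1))\exp\Big(N\mu^2\big[\delta\big(2\sigma_1\sigma_3+\sigma_4(\sigma_1-\sigma_3)+\sigma_2\sigma_3\big)+\theta\sigma_2\sigma_4\big]\Big).$$
The coefficient of $\delta$ is $3$ if $\sigma_1=\sigma_2=\sigma_3$, and is at most $1$ otherwise. Since $e^{-2N\mu^2\theta}=N^{-10}$, the claims about phases follow.

By symmetry, $\Sigma$ commutes with $Q$. It acts as the scalar $s+o(1)$ on the zero-sum vectors of each block. On the vector with value $v_a/\sqrt N$ on $V_a$, its quadratic form is
$$N\,\mathbb E(v\cdot m)^2=(1+o(1))\big(N\mu^2(v\cdot\mathbf 1)^2+\chi|v|^2\big),$$
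uniformly in $v$. Indeed, the cross term between $\pi$ and $g$ is $o(\sqrt N|v\cdot\mathbf 1||v|)$, and the hidden phases contribute $O(N^{-9}|v|^2)$. Hence $\Sigma=(1+o(1))\Sigma^\circ$ as quadratic forms. Finally, $w_i=s+o(1)$ on typical configurations, and the other configurations contribute $O(N^{-9}\|A\|_F^2)$ to $\|A\|_H^2$. ∎

### 8.2 An Approximate Minimizer

Define the $4\times4$ matrices $P=I-\frac14\mathbf 1\mathbf 1^\top$ and $S=e_1e_2^\top+e_2e_1^\top$, so that $(PSP)_{12}=5/8$. Put $\vartheta=1-5s/(8\chi)\in(0,1)$. Choose $\lambda>0$ equal to the mean of $(\vartheta\lambda-s\zeta)_+$. Such a $\lambda$ exists by continuity, since this mean is positive at $\lambda=0$ and is at most $\vartheta\lambda+s$.

Let $\Lambda_{ij}=(\vartheta\lambda-W_{ij})_+$ on $V_1\times V_2$ and $V_2\times V_1$, and let $\Lambda_{ij}=0$ elsewhere. Set
$$Z=\frac{\lambda}{s\chi}PSP,\qquad Y'=s^{-2}\big(W+\Lambda-\lambda[S]\big)+[Z].$$
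Here $\omega_{ab}=s^2$, so Lemma 11(c) and the choice of $\lambda$ give
$$\|(\Lambda-\lambda[S])Q\|_F=o_P(N).\tag{3}$$
Since $W\mathbf 1=0$ and $Z\mathbf 1=0$, the vector $r=Y'\mathbf 1$ satisfies $|r|^2=o_P(N^3)$. It is constant on $V_3$.

We now correct the row sums. Subtract $r_i/N$ from the entries $(i,j)$ and $(j,i)$ for all $i\notin V_3$ and $j\in V_3$. Then add a common constant to the off-diagonal entries of $V_3\times V_3$, so that the rows in $V_3$ also sum to zero. The resulting matrix $Y^\circ$ satisfies
$$Y^\circ\mathbf 1=0,\qquad\|Y^\circ-Y'\|_F=o_P(N),\qquad Y^\circ_{ij}=s^{-2}(W_{ij}-\vartheta\lambda)_+\ \text{ on }V_1\times V_2.\tag{4}$$
Moreover, $\|Y^\circ\|_H=O_P(N)$, and with probability $1-o(1)$ all entries of $Y^\circ$ are $O(\log N)$.

**Lemma 13.** *If $l\ge n^{7/2}$, then $\hat Y=\sqrt l(\hat J_M-J^*)$ satisfies $\|\hat Y-Y^\circ\|_H=o_P(N)$.*

*Proof.* *Step 1: $Y^\circ$ is feasible.* With probability $1-o(1)$, the entries of $Y^\circ/\sqrt l$ are $O(N^{-7/4}\log N)=o(\delta/N)$. By (4), the rows of $J^*+Y^\circ/\sqrt l$ in $V_1$ are then nonnegative with sum $M$. The other rows have $\ell_1$ norm at most $M-2\delta+o(\delta)$. So this matrix belongs to $\mathcal W_M$.

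*Step 2: reduction to a quadratic.* By Lemma 7, $\|\hat Y\|_H=O_P(N)$. For $Y\in\{\hat Y,Y^\circ\}$, adding $Y/\sqrt l$ to $J^*$ changes every local field by at most $\sqrt n\|Y\|_F/\sqrt l=o_P(1)$. Taylor's theorem and Lemmas 4, 11(a) and 12 give
$$l\big(\phi(J^*+Y/\sqrt l)-\phi(J^*)\big)=q(Y)+o_P(N^2),\qquad q(Y):=-\langle W,Y\rangle+\tfrac12H^\circ(Y).$$
Put $D=\hat Y-Y^\circ$. The optimality of $\hat J_M$ now implies
$$\langle sY^\circ\Sigma^\circ-W,D\rangle+\tfrac12H^\circ(D)=q(\hat Y)-q(Y^\circ)\le o_P(N^2).\tag{5}$$

*Step 3: $\hat Y$ is almost nonnegative on $V_1\times V_2$.* For $i\in V_1$,
$$M\ge\sum_j|(\hat J_M)_{ij}|\ge M+\frac{(\hat Y\mathbf 1)_i}{\sqrt l}+\frac2{\sqrt l}\sum_{j\in V_2}(-\hat Y_{ij})_+ .$$
Summing over $i$ and using Lemma 12 gives $\sum_{V_1\times V_2}(-\hat Y_{ij})_+\le\sqrt N|\hat Y\mathbf 1|=O_P(N^{3/2})$. Hence $\langle\Lambda,\hat Y\rangle\ge-O_P(N^{3/2}\log N)$. Also $\langle\Lambda,Y^\circ\rangle=0$ by (4). Thus $\langle\Lambda,D\rangle\ge-o_P(N^2)$.

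*Step 4: the linear term in (5).* We use (3), (4) and $WQ=0$. Up to a matrix of Frobenius norm $o_P(N)$,
$$sY^\circ\Sigma^\circ-W=\Lambda-\lambda[S]+s\chi[Z]=\Lambda+\lambda[PSP-S].$$
The matrix $PSP-S$ has the form $v\mathbf 1^\top+\mathbf 1v^\top$. So $|\langle[PSP-S],D\rangle|\le C\sqrt N|D\mathbf 1|=O_P(N^{3/2})$. Together with Step 3, this shows that the linear term in (5) is at least $-o_P(N^2)$. Therefore $H^\circ(D)=o_P(N^2)$. ∎

**Theorem 14.** *For every $M>1$ there is a $c>0$ such that the models $J^*\in\mathcal W_M$ of Section 8.1 have the following property. If $n^{7/2}\le l\le cn^4/\log^2n$, then $\mathrm{TV}(P_{\hat J_M},P_{J^*})\to1$ in probability.*

*Proof.* Let $A=\hat Y/\sqrt l$ and $\sigma=(1,1,1,-1)$. For distinct $i\in V_a$ and $j\in V_b$, the value $\mathbb E[X_iX_j\mid\Omega]$ depends only on $a,b$, and tends to $\mu^2\sigma_a\sigma_b$. By (3), (4) and Lemma 13, the entries of $\hat Y$ on $V_a\times V_b$ sum to $N^2(Z_{ab}+o_P(1))$. Since $\sigma^\top PSP\sigma=1/2$,
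$$T=\mathbb E[\Delta_A\mid\Omega]=\frac{N^2}{\sqrt l}\Big(\frac{\mu^2\lambda}{4s\chi}+o_P(1)\Big).$$
For small $c$, this exceeds $24\log N$ with probability $1-o(1)$. By Lemmas 5(a) and 7, $\mathbb E\Delta_A^2=O_P(N^3/l)=o_P(T^2)$. Since $P_{J^*}(\Omega)\ge N^{-11}$, Lemma 5(c) completes the proof. ∎

## 9 Lower Bound for Every Optimizing Set

### 9.1 The Model

The building block is a frustrated triangle of Curie–Weiss models at different temperatures.

**Lemma 15.** *For every $M>1$ there is a symmetric $3\times3$ matrix $B_\triangle$ with $\|B_\triangle\|_\infty<M$ and the following properties. Its phases are $\pm p^1,\pm p^2,\pm p^3$, they are nondegenerate, and $p^1,p^2,p^3$ are linearly independent. Define $u$ by $u\cdot p^1=u\cdot p^2=0$ and $u\cdot p^3=1$. Put $s^\tau_a=1-(p^\tau_a)^2$ and $v_\tau=u^\top\Gamma_{p^\tau}u$. Then, for every $\bar s$ on the segment between $s^1$ and $s^2$,*
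$$v_1-v_2<0,\qquad\sum_a\frac{s^1_a-s^2_a}{\bar s_a}<0,\qquad\sum_a\frac{u_a(p^1_a-p^2_a)(s^1_a-s^2_a)}{\bar s_a}>0.\tag{6}$$

*Proof.* Take $\beta_1,\beta_2,\beta_3\in(1,M)$. Let $\mu_a=\tanh(\beta_a\mu_a)>0$, $\kappa_a=1-\mu_a^2$ and $\chi_a=(1/\kappa_a-\beta_a)^{-1}$. Give $B_\triangle$ the diagonal $(\beta_a)$ and small off-diagonal entries $b_{aa'}$.

When $b=0$, the phases are the eight points $(\pm\mu_1,\pm\mu_2,\pm\mu_3)$. For small $b$, the implicit function theorem continues them smoothly to nondegenerate local maximizers. By compactness, every global maximizer is among these. Let $p^0$ continue $(\mu_1,\mu_2,\mu_3)$, and let $p^\tau$ continue the point with coordinate $\tau$ negated. Then
$$F(p^\tau)-F(p^0)=-2\sum_{a\ne\tau}b_{\tau a}\mu_\tau\mu_a+O(|b|^2),\qquad\tau=1,2,3 .$$
The linear part is invertible as a function of $(b_{12},b_{13},b_{23})$. By the inverse function theorem, for small $\delta>0$ we can make all three differences equal to $4\delta$, with $b_{aa'}=-\delta/(\mu_a\mu_{a'})+O(\delta^2)$. The phases are then exactly $\pm p^1,\pm p^2,\pm p^3$. Linear independence holds at $\delta=0$, and so for small $\delta$.

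We now differentiate $B_\triangle p=\operatorname{artanh}p$. In phase $p^\tau$, the first-order field from the other blocks is $-2\delta/\mu_\tau$ on block $\tau$, and is zero on the remaining two blocks. Hence
$$s^\tau_a=\kappa_a-4\delta\chi_a\mathbf 1\{a=\tau\}+O(\delta^2),\qquad u=\Big(\frac1{2\mu_1},\frac1{2\mu_2},0\Big)+O(\delta).$$
Also $\Gamma_{p^1}-\Gamma_{p^2}=\Gamma_{p^1}\operatorname{diag}(1/s^2_a-1/s^1_a)\Gamma_{p^2}$, and $\Gamma_{p^\tau}=\operatorname{diag}(\chi_a)+O(\delta)$. Up to $O(\delta^2)$, the three quantities in (6) are therefore
$$-\delta\Big(\frac{\chi_1^3}{\mu_1^2\kappa_1^2}-\frac{\chi_2^3}{\mu_2^2\kappa_2^2}\Big),\qquad-4\delta\Big(\frac{\chi_1}{\kappa_1}-\frac{\chi_2}{\kappa_2}\Big),\qquad4\delta\Big(\frac{\chi_1}{\kappa_1}+\frac{\chi_2}{\kappa_2}\Big).$$
As $\beta_1\downarrow1$, we have $\chi_1\to\infty$. So it suffices to fix $\beta_2$ and $\beta_3$, then take $\beta_1$ close to $1$, and then take $\delta$ small. ∎

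Take $k=6$ and $B=B_\triangle\oplus B_\triangle$. Define $\nu\in\mathbb R^3$ by $\nu\cdot p^\tau=1$ for $\tau=1,2,3$. Define $K_N$ through its quadratic form on pairs $(x,x')\in\mathbb R^3\times\mathbb R^3$:
$$\tfrac12(x,x')^\top K_N(x,x')=(\nu\cdot x)(u\cdot x')-(u\cdot x')^2-\frac{10\log N}{\sqrt N}\big((u\cdot x)^2+(u\cdot x')^2\big).$$
The resulting model satisfies $\|J^*\|_\infty\le M-c$.

At a phase $(x,x')$, we have $\nu\cdot x=\pm1$ and $u\cdot x,\,u\cdot x'\in\{0,\pm1\}$. So the first two terms sum to $0$ or $-2$. By Lemma 10, the visible phases are
$$\pi=(\sigma p^\tau,\sigma'p^{\tau'}),\qquad\sigma,\sigma'\in\{\pm1\},\quad\tau,\tau'\in\{1,2\},$$
and all others are hidden. The event $\Omega=\{\pi=(p^3,p^3)\}$ has probability of order $N^{-20}$.

At a visible phase, $K\pi=(0,\sigma u)$, so $c_\pi$ is a function of $\tau$ times a function of $\tau'$. Under the limit law, $\sigma,\sigma',\tau,\tau'$ are therefore independent, the signs are uniform, and $\tau,\tau'$ each take both values with positive probability.

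Put $\bar u=(u,0)$, $\bar u'=(0,u)$, $y=\bar u\cdot g$ and $y'=\bar u'\cdot g$. Under the limit law and given the phase, $y$ and $y'$ are independent, with
$$y\sim\mathcal N(0,v_\tau),\qquad y'\sim\mathcal N(\sigma v_{\tau'},v_{\tau'}).\tag{7}$$
The visible phases span the orthogonal complement of $U=\operatorname{span}(\bar u,\bar u')$.

### 9.2 The Second-Order Bias

Consider pairs $(G,z)$ of symmetric $6\times6$ matrices, where $z$ has range in $U$ and $G$ is Frobenius-orthogonal to all such $z$. Every block-constant matrix in $\mathcal S_0^n$ has a unique representation
$$D(G,z)=N^{-3/2}\big[G+\sqrt Nz\big].$$
For fixed $(G,z)$, the matrix $D=D(G,z)$ satisfies
$$(DX)_i=N^{-1/2}d^N_a+O(1/N)\quad(i\in V_a),\qquad d^N=(G+\sqrt Nz)m .\tag{8}$$
We always have $|d^N|=O(\sqrt N)$. On visible phases, $d^N=d+O(|g|/\sqrt N)$, where
$$d=G\pi+zg .$$
We call $d$ the *field* of $(G,z)$. Define
$$\langle d,d'\rangle_\infty=\mathbb E_\infty\sum_as_ad_ad'_a,\qquad\mathcal T(d)=\mathbb E_\infty\sum_ad_a\pi_a\rho_a,\qquad\rho_a=\sum_b\frac{s_as_b}{\omega_{ab}} .$$
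By (8) and Lemma 10, $H(D,D')\to\langle d,d'\rangle_\infty$ for any two fixed pairs.

This limiting form is positive definite in $(G,z)$. Indeed, suppose that $d=0$ almost surely. Then $z=0$, because $g$ has nondegenerate conditional covariance. It follows that $G$ vanishes on $U^\perp$, and so $G=0$. Hence there is a unique pair $(G^*,z^*)$ whose field $d^*$ satisfies
$$\langle d^*,d\rangle_\infty=\mathcal T(d)\qquad\text{for all fields }d.\tag{9}$$

**Lemma 16.** *Let $n^2\log^3n\le l\le n^{5/2}$ and $A=\hat J-J^*$. Let $\bar A$ be obtained by averaging the off-diagonal entries of $A$ over each block. Then*
$$\bar A=\frac{N^{3/2}}l\,D\big(G^*+o_P(1),\,z^*+o_P(1)\big).$$

*Proof.* The form $H$ is invariant under permutations within blocks, so $H(\bar A,D)=H(A,D)$ for block-constant $D$. The space of pairs has fixed dimension, and the limiting form is positive definite. It therefore suffices to prove, for each fixed $(G,z)$, that
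$$H(A,D)=\frac{N^{3/2}}l\big(\mathcal T(d)+o_P(1)\big).\tag{10}$$
By Lemmas 6(a), 8 and 11(a),
$$\|A\|_H=O_P(N/\sqrt l),\qquad\|A-\Pi L\|_H=O_P(\sqrt{N/l}).\tag{11}$$

We have $\tanh(h_i+t)=\tanh h_i+w_it-w_i\tanh(h_i)t^2+O(\min(|t|^3,t^2))$. Substituting this into $\langle\nabla\phi(\hat J),D\rangle=0$ gives
$$H(A,D)=\langle\hat{\mathbb E}\psi,D\rangle-(\hat H-H)(A,D)+\hat{\mathbb E}\sum_i(DX)_iw_i\tanh(h_i)(AX)_i^2+\mathcal E,$$
where $\mathcal E$ collects the Taylor remainders. With probability $1-o(1)$ all samples are typical, and then $|(DX^{(t)})_i|\le CN^{-1/2}\log N$ for all $i,t$. We treat the four terms separately.

*The gradient term.* By Lemma 3(b), it is $O_P(l^{-1/2})=o_P(N^{3/2}/l)$.

*The Hessian term.* We have $H_XD=\mathrm{sym}(eX^\top)$, where $e_i=w_i(DX)_i$. By (8), the vector $e$ is constant on blocks up to an entrywise error $O(1/N)$. Thus $\|\Pi H_XD\|_F=O(1)$. Also $\mathbb E\|H_XD\|_F^2\le n\,\mathbb E|DX|^2=O(N)$. Averaging over the samples gives
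$$\|\Pi(\hat H-H)D\|_F=O_P(l^{-1/2}),\qquad\|\Pi^\perp(\hat H-H)D\|_F=O_P(\sqrt{N/l}).$$
Pair these with $\Pi A$ and $\Pi^\perp A$, respectively. By (11), $(\hat H-H)(A,D)=O_P(N/l)$.

*The remainder.* Use $A=L+R$ and the inequality $\min(|t+t'|^3,|t+t'|^2)\le8|t|^3+4t'^2$. Lemmas 4, 6(b) and 8 give
$$|\mathcal E|\le\frac{C\log N}{\sqrt N}\,\hat{\mathbb E}\sum_i\big(|(LX)_i|^3+(RX)_i^2\big)=O_P\Big(\frac{N^2\log N}{l^{3/2}}\Big)=o_P(N^{3/2}/l).$$

*The main term.* Define
$$f_a=d^N_a\,\operatorname{sech}^2\big((B_Nm)_a\big)\tanh\big((B_Nm)_a\big)\,\mathbf 1\{X\text{ typical}\}.$$
This is a function of $m$, bounded by $C\log N$. By (8) and (11), the main term equals
$$N^{-1/2}\sum_a\sum_{i\in V_a}\hat{\mathbb E}\big[f_a\,(AX)_i^2\big]+O_P(N/l).$$
Replace $\hat{\mathbb E}$ by $\mathbb E$ using Lemma 4, which holds uniformly over the rows of $A$. Then replace $A$ by $\Pi L$ using (11). Each replacement changes the double sum by
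$$O_P\big((N^2/l)\sqrt{N/l}\,\log^2N\big)=o_P(N^2/l).$$

If a vector $v$ sums to zero on every block, then
$$\mathbb E[(v\cdot X)^2\mid m]=\frac N{N-1}\sum_b(1-m_b^2)\sum_{j\in V_b}v_j^2 .$$
This applies to each row of $\Pi L$. By Lemma 11, the squared entries of $\Pi L$ on $V_a\times V_b$ sum to $(N^2/l)(\omega_{ab}^{-1}+o_P(1))$. By Lemma 10, $\mathbb E[f_a(1-m_b^2)]\to\mathbb E_\infty[d_as_a\pi_as_b]$. The main term is therefore $(N^{3/2}/l)(\mathcal T(d)+o_P(1))$, which proves (10). ∎

It remains to show that the bias favors the hidden phase.

**Lemma 17.** *We have $z^*=z_0(\bar u\bar u'^\top+\bar u'\bar u^\top)$ for some $z_0>0$.*

*Proof.* Write $\pi=(p,p')$ and $\bar v=\mathbb E_\infty v_{\tau'}$. Since $(u\nu^\top+\nu u^\top)p=\sigma u$, the space of fields is the sum of the following four subspaces:
$$\begin{aligned}\mathcal F_1&=\operatorname{span}\{(yu,\,0)\},\\\mathcal F_2&=\{(G_0p',\ G_0^\top p+ty'u):G_0\in\mathbb R^{3\times3},\ t\in\mathbb R\},\\\mathcal F_3&=\{(G_1p,\ G_2p'):G_1,G_2\text{ symmetric}\},\\\mathcal F_4&=\operatorname{span}\{d^\circ\},\qquad d^\circ=\big((y'-\sigma\bar v)u,\ yu\big).\end{aligned}$$
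The fields in $\mathcal F_3$ have $z=0$, and $d^\circ$ has $z=\bar u\bar u'^\top+\bar u'\bar u^\top$.

By (7), the joint law of $(\sigma,\sigma',\tau,\tau',y,y')$ is invariant under $y\mapsto-y$, and separately under $\sigma'\mapsto-\sigma'$. The weights $s_a$ and $\rho_a$ depend only on $\tau$ and $\tau'$. Every term in the inner product of $\mathcal F_1$ or $\mathcal F_2$ with another of the four subspaces is odd under one of these two maps. The same holds for $\mathcal T$ on $\mathcal F_1$ and $\mathcal F_2$. All these expectations vanish.

Moreover, $\mathcal F_3\perp\mathcal F_4$. For the last three coordinates, this follows from oddness in $y$. For the first three, $s_a$ depends only on $\tau$, and $\mathbb E_\infty[y'-\sigma\bar v\mid\sigma,\tau]=0$. Equation (9) now gives
$$d^*\in z_0d^\circ+\mathcal F_3,\qquad z_0=\mathcal T(d^\circ)/\langle d^\circ,d^\circ\rangle_\infty .$$

We compute $\mathcal T(d^\circ)$. For $a\le3$, independence of $\tau$ and $\tau'$ gives
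$$\rho_a=(\text{a function of }\tau)+\frac{s^\tau_a}{\mathbb E_\infty s^\tau_a}\,r_{\tau'},\qquad r_{\tau'}=\sum_{b\le3}\frac{s_b^{\tau'}}{\mathbb E_\infty s_b^{\tau'}} .$$
Using (7), and then $u\cdot p^\tau=0$, we obtain
$$\mathcal T(d^\circ)=\mathbb E_\infty\Big[(v_{\tau'}-\bar v)\sum_{a\le3}u_ap^\tau_a\rho_a\Big]=\operatorname{Cov}(v_{\tau'},r_{\tau'})\sum_{a\le3}\frac{u_a\operatorname{Cov}(p^\tau_a,s^\tau_a)}{\mathbb E_\infty s^\tau_a}.$$
If a variable takes two values with probabilities $q$ and $1-q$, the covariance of two functions of it is $q(1-q)$ times the product of their increments. So the first two inequalities in (6) make the first factor positive, and the third makes the second factor positive. ∎

**Theorem 18.** *For every $M>1$ there is a $c>0$ such that the models $J^*\in\mathcal W_M$ of Section 9.1 have the following property. Suppose $n^2\log^3n\le l\le cn^{5/2}/\log n$. Then, with probability $1-o(1)$, the MPLE over every set $\mathcal R$ with $\mathcal W_M\subseteq\mathcal R\subseteq\mathcal S_0^n$ equals $\hat J$. Moreover, $\mathrm{TV}(P_{\hat J},P_{J^*})\to1$ in probability.*

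*Proof.* The width of $J^*$ is bounded away from $M$. By Lemma 8, with probability $1-o(1)$ the unique global minimizer $\hat J$ lies in $\mathcal W_M$. This proves the first claim.

Let $A=\hat J-J^*$. The event $\Omega$ is invariant under permutations within blocks, so $\mathbb E[\Delta_A\mid\Omega]=\mathbb E[\Delta_{\bar A}\mid\Omega]$. Given $\Omega$, both $\bar u\cdot m$ and $\bar u'\cdot m$ tend to $1$ in probability. Lemmas 16 and 17 therefore give
$$T=\mathbb E[\Delta_A\mid\Omega]=\frac{N^{5/2}}l\big(z_0+o_P(1)\big).$$
For small $c$, this exceeds $42\log N$ with probability $1-o(1)$. By Lemmas 5(a), 6(c) and 8,
$$\mathbb E\Delta_A^2\le2\,\mathbb E\Delta_L^2+2\,\mathbb E\Delta_R^2=O_P(n^2/l+n^4/l^2)=o_P(1).$$
Since $P_{J^*}(\Omega)$ has order $N^{-20}$, Lemma 5(c) completes the proof. ∎
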